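\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Adaptive Shortest-Path Routing under Unknown Markovian Link States and End-to-End Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends one packet per slot across a network whose links evolve as independent Markov chains with unknown transition matrices. It observes only the total cost of the path it has used. Since past costs predict future ones, we measure regret against the optimal dynamic routing policy of the known model, which solves a partially observed problem with exponentially many states. We achieve regret $O(m^{8K+13}\sqrt T\log^4T)$ over $T$ slots with $m$ links and $K$ cost levels per link. We assume that the network is acyclic, that no two links lie on exactly the same paths, and that the entries and singular values of the transition matrices are bounded away from zero. The constant depends only on $K$ and these two bounds. The policy is not computationally efficient. The main tool is a new stability theorem: under every routing policy, the posterior distribution of the $K^m$ network states forgets its initial condition on a time scale of $O(m^3)$ slots. We also show that the exponent $1/2$ of $T$ is optimal among bounds polynomial in $m$, and that a sublinear bound that is also polynomial in the two conditioning parameters must have degree $\Omega(K)$.
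\end{abstract}

\section{Introduction}

We study routing in a network whose links have memory. The cost of each link follows its own Markov chain, whether or not the link is in use, and the transition matrices are unknown. In each slot the source picks a path and learns one number, the sum of the link costs along that path. It never sees the state of the network. The goal is to route almost as well as a source that has the same feedback and knows all the transition matrices.

\subsection{Online Learning based on Restless Multi-Armed Bandit}

Liu and Zhao~\cite{LZ} treated this problem for costs that are i.i.d.\ over time. They showed that regret can be polynomial in the number of links although the number of paths is exponential, and they left more general cost processes as future work.

Memory changes the problem. The best policy no longer uses a fixed path. It stays on links that were recently cheap, leaves those that were expensive, and sends some packets mainly to gather information. It can beat every fixed path by an amount linear in time. With end-to-end feedback, its decisions depend on a posterior distribution over all $K^m$ network states, and this posterior does not factor over links. We ask whether regret against this policy can still be polynomial in the network size.

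Our main result, Theorem~\ref{thm:main}, shows that it can. Suppose that every transition probability is at least $\alpha$, every transition matrix has least singular value at least $\gamma$, the network is acyclic, and no two links lie on exactly the same paths. Then a deterministic policy has regret at most
\[
A(\alpha,\gamma,K)\,m^{8K+13}\sqrt T\log^4T .
\]
The proof rests on three facts.
\begin{enumerate}
\item Memory makes individual links identifiable. The dependence between the costs of two consecutive packets comes only from the links they share (Lemma~\ref{lem:id}).
\item The posterior forgets its initial condition on a time scale of $O(m^3)$ slots under every policy (Theorem~\ref{thm:filter}). The classical bound is exponential in $m$.
\item Knowing the initial state of all links is worth only $O(m^4\log T)$ in total cost (Theorem~\ref{thm:span}). In particular, an informed source cannot keep its advantage by choosing what to observe.
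\end{enumerate}
The last two facts use only the lower bound $\alpha$ and have no learning in them.

The result is statistical. The policy solves known-model planning problems exactly, the constant $A$ is exponential in a power of $1/\alpha$, and we have not optimized the exponent of $m$. Two features of the bound are explained by lower bounds. No bound polynomial in $m$ has a smaller power of $T$ (Theorem~\ref{thm:sqrt}). When $\alpha=\gamma=m^{-3}$, every policy can be forced to have linear regret for $m^{\Omega(K)}$ slots (Theorem~\ref{thm:K}).

\subsection{Applications}

In a multi-hop cognitive radio network, primary traffic on a channel is commonly modeled by a two-state Gilbert--Elliott chain. The cost of a route is then its number of busy hops. Our link assumptions say that each channel can make every transition and that its successive states are correlated.

Fading levels and finite background queues are often modeled by irreducible continuous-time chains. Such a chain, sampled once per slot, has a positive and invertible transition matrix, so it meets the link assumptions for some $\alpha,\gamma>0$. Section~\ref{sec:gen} covers multi-channel access and user--channel matching when only the total cost is reported.

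\subsection{Related Work}

Routing with end-to-end feedback has been studied for i.i.d.\ costs~\cite{LZ,DHK} and adversarial costs~\cite{AK,Maiti}. In these works the benchmark is the best fixed path. For restless Markov costs, logarithmic regret against the best fixed action was obtained in~\cite{LLZ}, and in~\cite{GKL} for networks in which each used link is observed.

Ortner, Ryabko, Auer and Munos~\cite{ORAM} obtained $\tilde O(\sqrt T)$ regret against the optimal dynamic policy of a restless bandit, with a factor exponential in the number of arms. Wang, Huang and Lui~\cite{WHL} obtained $\tilde O(T^{2/3})$ regret with a polynomial factor for a class of birth--death arms, and used their analysis to make the factor in~\cite{ORAM} polynomial as well. In both papers the state of the played arm is observed, so the posterior factors over arms and an arm's past becomes irrelevant whenever it is played. Both properties fail under end-to-end feedback. A dynamic benchmark has also been considered recently for restless matchings~\cite{Match}. General guarantees for partially observed problems, such as~\cite{LCSJ}, are polynomial in the number of hidden states, which here is $K^m$. We know of no earlier sublinear regret bound against the optimal dynamic policy that is polynomial in $m$ under end-to-end feedback.

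Classical filter stability bounds~\cite{AZ} use a minorization constant of the whole chain, which is exponentially small in $m$. Ergodicity of the hidden process does not by itself give stability in high dimension~\cite{RvH}. The bounds of~\cite{RW} for factorial hidden Markov models use a local structure of the likelihood. An exact sum over a long, adaptively chosen path has no such structure. Our proof combines the relative entropy method of~\cite{COC} with reverse hypercontractivity~\cite{MOS}.

Several other ingredients are borrowed. Barycentric spanners are from~\cite{AK}. The use of shared links and of transforms to identify link distributions comes from network tomography~\cite{LDHT,CN,CCB}, and the link between two-edge cuts and edges that always occur together appears in~\cite{JPP}. Exploring for about $\sqrt T$ slots and then linearizing appears in~\cite{LW}. Our exploitation stage uses value-targeted regression~\cite{Ayoub} with the confidence sets and the switching rule of~\cite{APS}.

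\section{Problem Statement}

Let $G$ be a directed acyclic graph with $m\ge2$ links, where parallel links are allowed. Every vertex and link lies on a path from the source $s$ to the destination $r$. We identify a path with its incidence vector and write $\Pc\subset\{0,1\}^m$ for the set of paths.

The vector of link costs in slot $t$ is $X_t\in\{0,\dots,K-1\}^m$, where $K\ge2$. The law of $X_1$ is arbitrary. Given $X_1$, the coordinates are independent Markov chains with transition matrices $P_e$. We call $\theta=(P_e)_e\in\mathbb R^{mK^2}$ the model and put $P=\bigotimes_eP_e$. A policy $\pi$ chooses $x_t\in\Pc$ from its past observations. It then pays and observes $Y_t=x_t\cdot X_t\in[0,mK]$. We make three assumptions.
\begin{itemize}
\item[(A1)] Every entry of every $P_e$ is at least $\alpha>0$. In particular, $\alpha\le1/K$.
\item[(A2)] The least singular value of every $P_e$ is at least $\gamma>0$.
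\item[(A3)] No two links lie on exactly the same paths.
\end{itemize}
Let $\Theta=\Theta(\alpha,\gamma)$ be the compact set of models satisfying (A1) and (A2). Assumption (A2) excludes memoryless links, so our results complement those of~\cite{LZ} and do not contain them. Assumption (A3) excludes, for example, a relay with one incoming and one outgoing link.

Let $V_n^\theta(b)$ be the least expected cost of $n$ slots, over all policies, when the model is $\theta$ and the initial state has law $b$. The regret is
\[
R^\pi(T)=\E\Big[\sum_{t=1}^TY_t\Big]-V_T^\theta(\text{law of }X_1).
\]

Measures are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and logarithms are natural unless marked. The stationary law of $P_e$ is $\rho_e$, and $\rho=\bigotimes_e\rho_e$. By (A1), every entry of $\rho_e$ is at least $\alpha$.

\section{Adaptive Shortest-Path Routing Algorithm}\label{sec:alg}

We first prove the three facts listed in the introduction and then give the algorithm. In this section, constants in $O(\cdot)$ depend only on $\alpha,\gamma,K$ unless stated otherwise.

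\subsection{Identification of the Links}

Let $d\le m$ be the dimension of the span of $\Pc$. Fix a barycentric spanner~\cite{AK}, that is, paths $p_1,\dots,p_d$ such that every path is a combination of them with coefficients in $[-1,1]$. Write $x\circ y$ for the coordinatewise product and $\one_e$ for the unit vector of link $e$.

\begin{definition}
A set $\Pc\subset\{0,1\}^m$ is \emph{$\Lambda$-separating} if every $\one_e$ can be written as $\sum_{x,y\in\Pc}c_{xy}\,x\circ y$ with $\sum|c_{xy}|\le\Lambda$.
\end{definition}

\begin{lemma}\label{lem:sep}
Under (A3), the path set is $9m^2$-separating.
\end{lemma}
\begin{IEEEproof}
Merge $s$ and $r$. The resulting graph is strongly connected, so every cut has a link in each direction. Each path becomes a closed walk. If a cut had only two links, each path would use both or neither, contrary to (A3). Hence every cut has at least three links.

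Fix a link $e$. If it has become a loop, then $\one_e$ is a path and there is nothing to prove. Otherwise, Menger's theorem gives two edge-disjoint undirected paths that join the ends of $e$ and avoid $e$. Closing each with $e$ gives circulations $c,c'\in\{0,\pm1\}^m$ with $c\circ c'=\one_e$.

Let $w$ be a sum of $m$ paths, one through each link. Then $c+w$ is a nonnegative $s$--$r$ flow of value at most $2m$. As $G$ is acyclic, it is a nonnegative combination of paths with total weight at most $2m$. So $c$, and likewise $c'$, is a combination of paths with total absolute weight at most $3m$. Expanding $c\circ c'$ gives the claim.
\end{IEEEproof}

Let $F^\theta_{ij}$ be the law of $(p_i\cdot X_1,\,p_j\cdot X_2)$ when the model is $\theta$ and $X_1$ is stationary.

\begin{lemma}\label{lem:id}
If $\Pc$ is $\Lambda$-separating and $\theta,\theta'\in\Theta$, then
\[
\|\theta-\theta'\|_\infty=O(\Lambda m^{4K-2}\Delta),\qquad\text{where }\Delta=\max_{i,j}\|F^\theta_{ij}-F^{\theta'}_{ij}\|.
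\]
\end{lemma}
\begin{IEEEproof}
Identify a law with its generating function, and mark quantities belonging to $\theta'$ with a prime. Put
\[
\Gamma_e(z,w)=\sum_{a,b}\rho_e(a)P_e(a,b)z^aw^b,\qquad g_e(z)=\Gamma_e(z,1)=\Gamma_e(1,z).
\]
Consider the polydisc $|z-1|,|w-1|\le1/(8mK)$. There, every monomial of degree at most $2mK$ is within $1/3$ of $1$, and so are all our generating functions. Their principal logarithms are therefore defined, and $|\log F_{ij}-\log F'_{ij}|\le2\Delta$. Let $\Psi_e=\log\Gamma_e(z,w)-\log g_e(z)-\log g_e(w)$. Independence of the links gives
\[
\log F_{ij}(z,w)-\log F_{ij}(z,1)-\log F_{ij}(1,w)=\sum_e(p_i\circ p_j)_e\,\Psi_e .
\]
Each $\one_e$ is a combination of the vectors $p_i\circ p_j$ with total absolute weight at most $\Lambda d^2$. Hence $|\Psi_e-\Psi'_e|\le6\Lambda m^2\Delta$ on the polydisc.

Fix $e$ and drop it from the notation. The polynomial
\[
H(z,w)=\Gamma(z,w)g'(z)g'(w)-\Gamma'(z,w)g(z)g(w)
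\]
equals $(\exp\Psi-\exp\Psi')g(z)g(w)g'(z)g'(w)$, so it is $O(\Lambda m^2\Delta)$ on the polydisc. Its degree in each variable is at most $2K-2$. By Cauchy's estimates, its coefficients are $O(\eta)$, where $\eta=\Lambda m^{4K-2}\Delta$. From here on, bounds on polynomials refer to coefficients.

There is a linear functional $\mathcal F$ of norm $O(1)$, acting on polynomials in $w$ of degree at most $2K-2$, that maps $\Gamma(z,w)g'(w)$ to $1$ for every $z$. To define it, multiply by the power series $1/g'(w)$, keep the first $K$ coefficients, multiply this row vector by $(\mathrm{diag}(\rho_e)P_e)^{-1}$, and take entry $0$. Its norm is bounded because $g'(0)\ge\alpha$ and $\mathrm{diag}(\rho_e)P_e$ has least singular value at least $\alpha\gamma$. Applying $\mathcal F$ to $H$ gives
\[
g'(z)-g(z)q(z)=O(\eta)
\]
for a polynomial $q$ of degree at most $K-1$. Both $g$ and $g'$ have degree $K-1$, and the leading coefficient of $g$ is at least $\alpha$. Comparing the coefficients of $z^{2K-2},\dots,z^K$ in turn shows that the nonconstant coefficients of $q$ are $O(\eta)$. Setting $z=1$ then gives $q=1+O(\eta)$. Thus $g'-g=O(\eta)$, and so $(\Gamma-\Gamma')g(z)g(w)=O(\eta)$. Multiplying by the power series $1/(g(z)g(w))$ gives $\Gamma-\Gamma'=O(\eta)$. Dividing each row by its sum, which is at least $\alpha$, gives $P_e-P'_e=O(\eta)$.
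\end{IEEEproof}

\subsection{Stability of the Filter}

Fix a model and a policy. For an initial law $\mu$, the \emph{filter} $\mu_n$ is the conditional law of $X_{n+1}$ given $Y_1,\dots,Y_n$, computed as if $X_1\sim\mu$. We write $\E_\mu$ when $X_1$ really has law $\mu$. Call a law \emph{positive} if all its entries are at least $\alpha^m$. The uniform law is positive, and so is $\lambda P$ for every law $\lambda$. A filter started from a positive law is defined on every possible observation sequence.

\begin{theorem}\label{thm:filter}
There is an integer $L=L(m,\alpha)\le m^3(1/\alpha)^{c/\alpha^2}$, with $c$ an absolute constant, such that the following holds. For every model satisfying (A1), every policy, every law $\mu$, every positive law $\nu$ and every $n\ge0$,
\[
\E_\mu\|\mu_n-\nu_n\|\le2\cdot2^{-\lfloor n/L\rfloor}.
\]
\end{theorem}

The idea is that a sum carries only a bounded amount of information that survives a transition. Filters therefore stay, on average, within bounded relative entropy of $\rho$, whatever the value of $m$. Any two such laws overlap by a constant after a little independent resampling.

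To make this precise, put $\beta=\alpha/2$ and factor $P_e=Q_eN_e$, where
\[
N_e=(1-\beta)I+\beta\one\rho_e,\qquad Q_e=\frac{P_e-\beta\one\rho_e}{1-\beta}.
\]
Both matrices are stochastic and preserve $\rho_e$. The entries of $Q_e$ are at least $\beta$, and those of $N_e$ are at least $\alpha\beta$. Let $Q$ and $N$ be their tensor products. Thus $N$ resamples each link independently with probability $\beta$. We split each transition as $X_n\xrightarrow{Q}\bar X_n\xrightarrow{N}X_{n+1}$ and let $\bar\mu_n$ be the conditional law of $\bar X_n$ given $Y_1,\dots,Y_n$. Then $\mu_n=\bar\mu_nN$ for $n\ge1$. Define
\begin{gather*}
D(\lambda)=\KL(\lambda\|\rho),\qquad \kappa=m\log(1/\alpha),\qquad J=7\log(1/\alpha),\\
D_0=2(J+2)/\beta,\qquad \varepsilon(u)=\exp(-2(u+1)/\beta).
\end{gather*}
Note that $0\le D(\lambda)\le\kappa$ and $\kappa\ge1$.

We use two known inequalities. The first is the Donsker--Varadhan inequality
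\begin{equation}\label{eq:DV}
\textstyle\int f\,d\lambda\le D(\lambda)+\log\int \exp(f)\,d\rho .
\end{equation}
The second is reverse hypercontractivity~\cite[Corollary~1.11]{MOS}: for $f>0$ and $q<p<1$ with $(1-p)/(1-q)\ge1-\beta$,
\begin{equation}\label{eq:RH}
\|Nf\|_{L^q(\rho)}\ge\|f\|_{L^p(\rho)} .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\bar X\sim\lambda$, let $\bar X\xrightarrow{N}X\xrightarrow{Q}\bar X'$, and let $Y=x\cdot X$ for a nonzero $x\in\{0,1\}^m$. If $\lambda_y$ is the law of $\bar X'$ given $Y=y$, then
\[
\E D(\lambda_Y)\le(1-\beta/2)D(\lambda)+J.
\]
\end{lemma}
\begin{IEEEproof}
We have $\E D(\lambda_Y)=D(\lambda NQ)+I(Y;\bar X')$. Let $S$ be the random set of links that $N$ does not resample. By data processing and convexity,
\[
D(\lambda NQ)\le D(\lambda N)\le\E_S\KL(\lambda_S\|\rho_S)\le(1-\beta)D(\lambda).
\]
For the last step, expand by the chain rule. The term of link $e$ is present with probability $1-\beta$, and it can only increase when we condition on all earlier links.

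It remains to bound $I(Y;\bar X')\le H(Y)-H(Y\mid\bar X,\bar X')$. Let $\ell=\|x\|$ and let $y_0$ be the stationary mean of $Y$. Under $\rho$, Hoeffding's lemma makes $Y-y_0$ sub-Gaussian with variance proxy $\ell K^2/4$. Hence $\exp((Y-y_0)^2/(\ell K^2))$ has mean at most $\sqrt2$ under $\rho$. By~\eqref{eq:DV}, $\mathrm{Var}\,Y\le\ell K^2(D(\lambda)+1/2)$. An integer variable has entropy at most $\frac12\log(18(\mathrm{Var}+1/12))$, so
\[
H(Y)\le\tfrac12\log\big(18\,\ell K^2(D(\lambda)+1)\big).
\]
Given $(\bar X,\bar X')$, the coordinates of $X$ are independent and take each value with probability at least $\alpha\beta^2$. Each is therefore a mixture that gives weight $2\alpha\beta^2$ to a fair bit. A sum of $j$ fair bits has no atom larger than $(j+1)^{-1/2}$. By Jensen's inequality, each conditional atom of $Y$ is at most
\[
\E\big(1+\Bin(\ell,2\alpha\beta^2)\big)^{-1/2}\le(2\alpha\beta^2\ell)^{-1/2}.
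\]
Thus $H(Y\mid\bar X,\bar X')\ge\frac12\log(2\alpha\beta^2\ell)$, and the path length $\ell$ cancels. Using $\log(D+1)\le\beta D+\log(1/\beta)$ and $K\le1/\alpha$, we obtain
\[
I(Y;\bar X')\le\frac\beta2D(\lambda)+\frac12\log\frac{9K^2}{\alpha\beta^3}\le\frac\beta2D(\lambda)+J.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:overlap}
Let $D(\lambda),D(\lambda')\le u$.
\begin{itemize}
\item[(a)] The measure $\min(\lambda N,\lambda'N)$ has mass at least $\varepsilon(u)$.
\item[(b)] If also $\lambda'$ has full support and $\|\lambda-\lambda'\|\ge1/4$, then
\[
\KL(\lambda\|\lambda')-\KL(\lambda N\|\lambda'N)\ge2^{-15}\varepsilon(32u+32).
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) By symmetry, assume that the set $S=\{\lambda N\le\lambda'N\}$ has $\rho(S)\ge1/2$. Apply~\eqref{eq:RH} with $p=-q=\beta/2$ to positive functions decreasing to $\one_S$. This gives $\int(N\one_S)^{-\beta/2}d\rho\le2$. By Jensen's inequality and~\eqref{eq:DV},
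\[
\log(\lambda N)(S)\ge\int\log(N\one_S)\,d\lambda\ge-\frac2\beta(u+\log2).
\]
The mass in question is at least $(\lambda N)(S)$.

(b) Put $\xi=(\lambda+\lambda')/2$ and $\psi=(\lambda-\lambda')/(\lambda+\lambda')$. The function $t\log t-(t-1)^2/(2t+2)$ is convex, since its second derivative is $1/t-4/(t+1)^3\ge0$. Hence $\KL(\lambda\|\lambda')-\int\psi^2d\xi$ is an $f$-divergence and cannot increase under $N$. The decrease of $\KL$ is thus at least the decrease of $\int\psi^2d\xi$, which equals
\begin{equation}\label{eq:drop}
\E\big(\psi(\bar X)-\E[\psi(\bar X)\mid X]\big)^2,\qquad \bar X\sim\xi,\quad\bar X\xrightarrow{N}X.
\end{equation}
We have $|\psi|\le1$, $\int\psi\,d\xi=0$ and $\int|\psi|\,d\xi\ge1/8$. So each of the sets $S_\pm=\{\pm\psi\ge1/32\}$ has $\xi$-measure at least $1/32$. Let $\xi_\pm$ be $\xi$ conditioned on $S_\pm$. Then $\xi(S_\pm)D(\xi_\pm)\le D(\xi)+\log2\le u+1$. For each value of $X$, the conditional mean in~\eqref{eq:drop} is at distance at least $1/32$ from all values of $\psi$ on one of the two sets. Therefore~\eqref{eq:drop} is at least $32^{-3}$ times the mass of $\min(\xi_+N,\xi_-N)$. Now apply (a).
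\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:filter}]
We may condition on the random choices of the policy and assume it is deterministic. Put $\varepsilon_1=\varepsilon(1024D_0+32)$ and $L=\lceil2^{20}\kappa^3/\varepsilon_1\rceil$. This $L$ has the stated size.

\emph{Step 1: $\E_\mu\|\mu_n-\nu_n\|\le1/2$ for some $n\le L$.} Let $a_n$ be the expected relative entropy between the laws of $Y_{n+1}$ predicted by $\mu_n$ and by $\nu_n$. Let
\[
k_n=\E_\mu\KL(\mu_n\|\nu_n),\qquad l_n=\E_\mu\KL(\bar\mu_n\|\bar\nu_n)-k_n\ge0.
\]
The chain rule and data processing give $k_n\ge a_n+l_{n+1}+k_{n+1}$. Since $k_0\le\kappa$, both $\sum a_n$ and $\sum l_n$ are at most $\kappa$.

Let $v_n=\E_\mu D(\bar\nu_n)$. Lemma~\ref{lem:drift} applies when $Y_{n+1}$ is drawn as predicted by $\nu_n$. It is in fact drawn as predicted by $\mu_n$, so Pinsker's inequality and $0\le D\le\kappa$ give
\[
v_{n+1}\le(1-\beta/2)v_n+J+\kappa\sqrt{a_n}.
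\]
Summing and using $L\ge\kappa^3$ gives $\frac\beta2\sum_{n=1}^Lv_n\le\kappa+LJ+\kappa\sqrt{L\kappa}\le L(J+2)$. The same bound holds for $\bar\mu_n$. So if $n$ is uniform on $\{1,\dots,L\}$, the probability that $D(\bar\mu_n)+D(\bar\nu_n)>32D_0$ is at most $1/16$.

Suppose the claim fails. Then $\|\bar\mu_n-\bar\nu_n\|$ has mean above $1/2$, so it is at least $1/4$ with probability at least $1/8$. With probability at least $1/16$, Lemma~\ref{lem:overlap}(b) applies with $u=32D_0$. Hence $\kappa/L\ge2^{-19}\varepsilon_1$, contrary to the choice of $L$.

\emph{Step 2: iteration.} For a possible observation sequence $h=(y_1,\dots,y_n)$, let $x_1,\dots,x_n$ be the paths chosen by the policy. Let $A_h$ be the ordered product of the matrices $\mathrm{diag}_\omega(\one\{x_j\cdot\omega=y_j\})\,P$. On $h$, the filter $\mu_n$ is $\mu A_h$ normalized. For a signed measure $\sigma$, define
\[
\Phi_n(\sigma,\nu)=\sum_h\min_{a\in\mathbb R}\|(\sigma-a\nu)A_h\|.
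\]
This is a seminorm in $\sigma$. It is nonincreasing in $n$, and it does not change if we rescale $\nu$ or add a multiple of $\nu$ to $\sigma$. For a law $\mu$,
\begin{equation}\label{eq:Phi}
\Phi_n(\mu,\nu)\le\E_\mu\|\mu_n-\nu_n\|\le2\Phi_n(\mu,\nu).
\end{equation}
Indeed, the middle term results from choosing $a$ so that $(\mu-a\nu)A_h$ has total mass zero. Changing any other $a$ to this value at most doubles the norm.

Step 1 for point masses and the triangle inequality give $\Phi_L(\sigma,\nu)\le\|\sigma\|/2$ for every $\sigma$, every positive $\nu$ and every policy. For each $h$ of length $n$, apply this to $(\mu-a_h\nu)A_h$, where $a_h$ is the minimizer, with the positive law $\nu_n$ and the policy continued after $h$. Summing over $h$ gives $\Phi_{n+L}(\mu,\nu)\le\Phi_n(\mu,\nu)/2$. Since $\Phi_0(\mu,\nu)\le1$, the theorem follows from~\eqref{eq:Phi}.
\end{IEEEproof}

\subsection{The Value of State Information}

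For a horizon $T\ge2$, put
\[
W=L\lceil\log_2(2T^3)\rceil=O(m^3\log T),\qquad B=\frac{10\,mKW}{\varepsilon(3D_0)}=O(m^4\log T).
\]
After $W$ slots, the error in Theorem~\ref{thm:filter} is at most $T^{-3}$. That theorem compares two filters on the same observations. We must now compare two sources that receive different observations.

\begin{theorem}\label{thm:span}
Under (A1), $|V_n^\theta(b)-V_n^\theta(b')|\le B-mK$ for all $n\le T$ and all laws $b,b'$. Moreover, there is a continuous function $\bar c\ge0$ of the model, independent of $T$, such that
\begin{equation}\label{eq:avg}
|V_n^\theta(b)-n\bar c(\theta)|\le B\qquad\text{for all }n\le T\text{ and all }b.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\theta$ and $n$. Let $U=V_n-\min V_n$, $U^*=\max U$ and $a=mKW$. We have $V_n\le V_{n+W}\le V_n+a$. Dynamic programming therefore gives two facts about the filter $b_W$ started from $b$:
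\begin{itemize}
\item[(i)] under every policy, $U(b)\le a+\E_bU(b_W)$;
\item[(ii)] under an optimal policy for $V_{n+W}(b)$, $\E_bU(b_W)\le U(b)+a$.
\end{itemize}
Also, Lemma~\ref{lem:drift} and $W\ge\kappa$ give $\E_bD(\bar b_W)\le(1-\beta/2)^{W-1}\kappa+2J/\beta\le D_0$ under every policy.

Apply (ii) at a minimizer of $U$ and (i) at a maximizer. By Markov's inequality, some realizations of the two filters are positive laws $\nu=\lambda N$ and $\nu'=\lambda'N$ with
\[
D(\lambda),D(\lambda')\le3D_0,\qquad U(\nu)\le3a,\qquad U(\nu')\ge U^*-3a .
\]
By Lemma~\ref{lem:overlap}(a), there is a law $\xi$ with $\nu\ge\varepsilon\xi$ and $\nu'\ge\varepsilon\xi$, where $\varepsilon=\varepsilon(3D_0)$.

From now on use the policy given by (ii) for $\nu$. The law of the observations is linear in the initial law, so $\varepsilon\,\E_\xi U(\nu_W)\le\E_\nu U(\nu_W)\le4a$. Two applications of Theorem~\ref{thm:filter} give $\E_\xi\|\nu_W-\nu'_W\|\le2T^{-3}$. Since $U$ is $nmK$-Lipschitz, $\varepsilon\,\E_\xi U(\nu'_W)\le5a$. Now (i) at $\nu'$ gives
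\[
U^*-3a\le a+\E_{\nu'}U(\nu'_W)\le a+5a+(1-\varepsilon)U^*.
\]
Thus $U^*\le9a/\varepsilon\le B-mK$.

The sequence $\max V_n$ is subadditive and $\min V_n$ is superadditive. Hence $j\min V_n\le\max V_{nj}\le n\max V_j$ for all $n,j$. With $\bar c(\theta)=\inf_j\max V_j/j$, we get $\min V_n\le n\bar c(\theta)\le\max V_n$, which proves~\eqref{eq:avg}. Finally, $\bar c$ is continuous because it is the uniform limit of the continuous functions $V_T^\theta(b)/T$.
\end{IEEEproof}

\subsection{The Algorithm and Its Regret}

The algorithm is shown in Fig.~\ref{fig:alg}. As in~\cite{LZ}, exploration follows a fixed schedule on the spanner, but it now uses pairs of packets. It locates the model to accuracy of order $T^{-1/4}$. Within that range, predictions are linear in the model up to an error of order $T^{-1/2}$. The exploitation stage can therefore keep learning by linear regression. The parameters are
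\begin{gather*}
\delta=\frac{\alpha T^{-1/4}}{2mW},\qquad w=\lceil\alpha^{-1}\log(mT^2)\rceil,\\
n_0=\lceil C_0\Lambda^2m^{8K-2}\delta^{-2}\log T\rceil,\qquad r_0=C_0B\sqrt{m\log T},
\end{gather*}
where $\Lambda=9m^2$ and $C_0$ is a large enough constant depending on $\alpha,\gamma,K$.

\begin{figure}[htbp]
\begin{center}
\fbox{\parbox{6.2in}{
\centerline{\underline{\bf Routing Algorithm $\pi^*$ for Markovian Links}}
\begin{itemize}
\item \emph{Exploration.} For each ordered pair $(i,j)$, repeat $n_0$ times: use $p_1$ for $w$ slots, then $p_i$, then $p_j$. Let $\hat F_{ij}$ be the empirical law of the last two costs. Let $\hat\theta\in\Theta$ minimize $\max_{i,j}\|F_{ij}^{\hat\theta}-\hat F_{ij}\|$, and put $\Theta_0=\{\theta'\in\Theta:\|\theta'-\hat\theta\|_\infty\le\delta\}$.
\item \emph{Regression.} With sums over earlier exploitation slots $j$, and $k(j)$ the epoch of $j$, put
\[
\Sigma_t=\frac{B^2}{\delta^2}I+\sum_j\phi_j\phi_j^\top,\qquad
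\tilde\theta_t=\hat\theta+\Sigma_t^{-1}\sum_j\phi_j\big(Z_j+\phi_j\cdot(\theta_{k(j)}-\hat\theta)\big).
\]
\item \emph{Start of epoch $k$, at time $t_k$.} Let $\theta_k$ minimize $\bar c$ over $\{\theta'\in\Theta_0:\|\theta'-\tilde\theta_{t_k}\|_{\Sigma_{t_k}}\le r_0\}$. If this set is empty, take $\hat\theta$. Reset the filter $b_{t_k}$ to the uniform law.
\item \emph{Slot $t$ of epoch $k$.}
\begin{enumerate}
\item Use a path $x_t$ that is an optimal first action for $V^{\theta_k}_{T-t+1}(b_t)$.
\item Let $b_t^y$ be the filter update of $b_t$ under $\theta_k$ for observation $y$. Put
\[
z_t(y)=y+V^{\theta_k}_{T-t}(b_t^y)-V^{\theta_k}_{T-t+1}(b_t),\qquad Z_t=z_t(Y_t),\qquad b_{t+1}=b_t^{Y_t}.
\]
\item If $t<t_k+W$, put $\phi_t=0$. Otherwise compute $\phi_t$ by~\eqref{eq:phi}.
\item If $\det\Sigma_{t+1}>2\det\Sigma_{t_k}$, end the epoch.
\end{enumerate}
\end{itemize}}}
\caption{The routing algorithm. Here $\|v\|_\Sigma^2=v^\top\Sigma v$.}\label{fig:alg}
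\end{center}
\end{figure}

Call slot $t$ of epoch $k$ \emph{mature} if $t\ge t_k+W$. For such a slot and a model $\theta'$, the \emph{window law} is the law of $(X_{t-W},\dots,X_t)$ under $\theta'$ with $X_{t-W}$ uniform, conditioned on $x_j\cdot X_j=Y_j$ for $t-W\le j<t$. The realized paths and costs are treated as constants. Let $S\in\mathbb R^{mK^2}$ have as its entry $(e,a,b)$ the number of transitions $a\to b$ of link $e$ in the window, divided by the probability of that transition under $\theta_k$. The regression feature is
\begin{equation}\label{eq:phi}
\phi_t=\Cov\big(z_t(x_t\cdot X_t),\,S\big)\quad\text{under the window law of }\theta_k.
\end{equation}
It is known before $Y_t$ is observed.

\begin{theorem}\label{thm:main}
Let the acyclic network satisfy (A3) and let $T\ge2$. For every $\theta\in\Theta(\alpha,\gamma)$ and every initial law, the policy $\pi^*$, which uses only $G,K,\alpha,\gamma,T$, has regret
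\[
R^{\pi^*}(T)\le A\,m^{8K+13}\sqrt T\log^4T,
\]
where $A$ depends only on $\alpha,\gamma,K$.
\end{theorem}
\begin{IEEEproof}
Regret is at most $mKT$, so we may assume $T\ge\max\{16,m\}$.

\emph{Step 1: exploration.} Exploration lasts $d^2n_0(w+2)$ slots and costs
\begin{equation}\label{eq:expl}
O(\Lambda^2m^{8K+9}\sqrt T\log^4T).
\end{equation}
We may assume that it ends before $T$. By (A1), the state after $w$ transitions is within total variation $m(1-\alpha)^w\le T^{-2}$ of $\rho$, whatever the past. So, except with probability $1/T$, the recorded pairs can be coupled with independent samples from the laws $F^\theta_{ij}$. Each law has at most $(mK)^2$ atoms. By McDiarmid's inequality, $\max_{i,j}\|\hat F_{ij}-F^\theta_{ij}\|=O(m\sqrt{\log T/n_0})$ with probability at least $1-2/T$. Lemmas~\ref{lem:sep} and~\ref{lem:id} then give $\theta\in\Theta_0$. In Steps 2--4 we condition on an exploration history for which this holds.

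\emph{Step 2: replacing the past by a window.} By the Bellman equation, $z_t(x_t\cdot X_t)$ has mean zero under $b_t$. By Theorem~\ref{thm:span}, the range of $z_t$ has length at most $B$. Hence $|z_t|\le B$. Let $\E_t$ be the true conditional expectation given $Y_1,\dots,Y_{t-1}$. For mature $t$, let $f_t(\theta')$ be the mean of $z_t(x_t\cdot X_t)$ under the window law of $\theta'$. We claim that, with probability at least $1-5/T$, all mature slots satisfy
\begin{equation}\label{eq:window}
|\E_tZ_t-f_t(\theta)|\le B/T,\qquad|f_t(\theta_{k(t)})|\le B/T.
\end{equation}

Fix $t$ such that $t-W$ is an exploitation slot, and condition on the observations before $t-W$. They determine the true conditional law $\mu$ of $X_{t-W}$, the model $\theta'$ then in use, and the positive law $b_{t-W}$. By Theorem~\ref{thm:filter}, the $\theta$-filters started from $\mu$ and from the uniform law have expected distance at most $T^{-3}$ after $W$ slots.

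Suppose next that the chain started from $\mu$ and evolved under $\theta'$, with the policy unchanged as a function of the observations. Two applications of Theorem~\ref{thm:filter} show that the $\theta'$-filters started from $b_{t-W}$ and from the uniform law would have expected distance at most $2T^{-3}$. The true law of the window has density at most $(1+2\delta/\alpha)^{mW}\le2$ with respect to this one. So their true expected distance is at most $4T^{-3}$. Markov's inequality and a union bound over $t$ give~\eqref{eq:window}.

\emph{Step 3: linearization.} Let $t$ be a mature slot of epoch $k$ and put $\eta=T^{-1/4}\le1/2$. The likelihood ratio $\mathcal L$ of the window's transitions under $\theta$ and $\theta_k$ is a product of $mW$ factors $1+u_i$ with $|u_i|\le2\delta/\alpha$. We have $\sum|u_i|\le\eta$ and $\sum u_i=S\cdot(\theta-\theta_k)$. Thus $|\mathcal L-1-S\cdot(\theta-\theta_k)|\le\eta^2$ and $\mathcal L\ge1/2$. With moments taken under the window law of $\theta_k$, Bayes' rule gives
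\[
f_t(\theta)-f_t(\theta_k)=\frac{\Cov(z_t(x_t\cdot X_t),\mathcal L)}{\E\mathcal L}=\phi_t\cdot(\theta-\theta_k)+O(B\eta^2).
\]
Put $\zeta_t=Z_t-\E_tZ_t$ for every exploitation slot. When~\eqref{eq:window} holds, mature slots satisfy
\begin{equation}\label{eq:lin}
Z_t=\phi_t\cdot(\theta-\theta_k)+\zeta_t+e_t,\qquad|e_t|=O(B/\sqrt T).
\end{equation}
Put $e_t=0$ in the other slots. Since $\|S\|\le mW/\alpha$, we always have $\|\phi_t\|_2\le2BmW/\alpha\le B/\delta$.

\emph{Step 4: confidence sets.} Let $\ell_t=\log\det(\delta^2\Sigma_t/B^2)$. Then $\ell_t\le mK^2\log(1+T)$, so there are $O(m\log T)$ epochs. The vectors $\phi_t$ are predictable and the $\zeta_t$ are conditionally $B$-sub-Gaussian. By~\cite[Theorem~1]{APS}, with probability at least $1-1/T$,
\[
\Big\|\sum_{j<t}\phi_j\zeta_j\Big\|^2_{\Sigma_t^{-1}}\le B^2(\ell_t+2\log T)\qquad\text{for all }t.
\]
By~\eqref{eq:lin},
\[
\Sigma_t(\tilde\theta_t-\theta)=\sum_{j<t}\phi_j\zeta_j+\sum_{j<t}\phi_je_j-\frac{B^2}{\delta^2}(\theta-\hat\theta).
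\]
In the norm $\|\cdot\|_{\Sigma_t^{-1}}$, the second term is at most $(\sum e_j^2)^{1/2}=O(B)$ and the third is at most $BK\sqrt m$. Hence $\|\tilde\theta_t-\theta\|_{\Sigma_t}\le r_0$ for all $t$, and $\bar c(\theta_k)\le\bar c(\theta)$ for all $k$.

Within epoch $k$, the determinant rule gives $\Sigma_t\preceq2\Sigma_{t_k}$, so $\|\theta-\theta_k\|_{\Sigma_t}\le3r_0$. Also $\|\phi_t\|^2_{\Sigma_t^{-1}}\le1$, so $\|\phi_t\|^2_{\Sigma_t^{-1}}\le2(\ell_{t+1}-\ell_t)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ell}
\sum_t|\phi_t\cdot(\theta-\theta_{k(t)})|\le3r_0\sqrt{2T\ell_{T+1}}=O(Bm\sqrt T\log T).
\end{equation}

\emph{Step 5: total cost.} Over an epoch of $n_k$ slots, the sum of $Y_t-Z_t$ telescopes. By~\eqref{eq:avg}, it is at most $n_k\bar c(\theta_k)+2B$. Each epoch has at most $W$ slots that are not mature, and $Z_t-\zeta_t\le B$ in each. Together with~\eqref{eq:lin} and~\eqref{eq:ell}, this shows that with probability at least $1-8/T$ the exploitation slots satisfy
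\[
\sum_t(Y_t-\zeta_t)\le T\bar c(\theta)+O\big(Bm(\sqrt T+W)\log T\big).
\]
The left side is always at most $3BT$, and $\E\sum_t\zeta_t=0$. By~\eqref{eq:avg}, $T\bar c(\theta)$ exceeds the benchmark by at most $B$. The regret is therefore at most~\eqref{eq:expl} plus $O(m^5\sqrt T\log^2T+m^8\log^3T)$. Substituting $\Lambda=9m^2$ completes the proof.
\end{IEEEproof}

The policy $\pi^*$ needs $\alpha$, $\gamma$ and $T$. As in~\cite{LZ}, such knowledge can be traded for an arbitrarily slowly growing factor.

\begin{theorem}
Let the acyclic network satisfy (A3), and let $f>0$ increase to infinity. There is a policy using only $G,K,f$ whose regret is $O(f(T)\sqrt T\log^4T)$ for every model with positive and invertible transition matrices. Here the constant may depend on $G$, $f$ and the model.
\end{theorem}
\begin{IEEEproof}
Restart $\pi^*$ on segments of length $2^j$, $j\ge1$. Let $\alpha_j=\gamma_j$ decrease to zero so slowly that $A(\alpha_j,\gamma_j,K)=O(f(2^{j-1}))$. For all large $j$, the true model lies in $\Theta(\alpha_j,\gamma_j)$. By Theorem~\ref{thm:main} and~\eqref{eq:avg}, the expected cost of segment $j$ then exceeds $2^j\bar c(\theta)$ by $O(f(2^{j-1})2^{j/2}j^4)$. By~\eqref{eq:avg}, its last $n$ slots cost at least $n\bar c(\theta)-O(j)$ in expectation, so the same bound on the excess holds for a truncated segment. Sum over segments and apply~\eqref{eq:avg} to the benchmark.
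\end{IEEEproof}

\section{Lower Bounds on the Regret}

In this section the chains start in their stationary laws, and policies may be randomized. A link has \emph{type} $(a,U)$ if in each slot it keeps its value with probability $a$ and otherwise draws a new value from the law $U$. Its transition matrix has inverse $a^{-1}(I-(1-a)\one U)$, so its least singular value is at least $a/(1+\sqrt K)$.

\subsection{Dependence on Time}

\begin{theorem}\label{thm:sqrt}
Let $K=2$ and $T\ge2$. On $m=2\lceil\log_2T\rceil$ parallel links, every policy has regret at least $\sqrt T/30-2$ for some $\theta\in\Theta(1/8,1/5)$.
\end{theorem}
\begin{IEEEproof}
Split the links into two equal groups and put $\Delta=1/(5\sqrt T)$. Link $e$ has type $(1/2,\mathrm{Bernoulli}(q_e))$, with $q_e=1/2$ in the good group and $q_e=1/2+\Delta$ in the bad group. The two choices of the good group give two models.

If link $e$ was last seen $j$ slots ago with value $y$, its cost is zero with probability $1-q_e+2^{-j}(q_e-y)$. The last term is absent for an unseen link. It is at most $\frac12q_e\one\{y=0\}$, and each observation plays the role of $y$ at most once. Let $n_z$ be the expected number of zero costs and $n_b$ the expected number of slots spent on the bad group. Then
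\[
n_z\le T/2-\Delta n_b+n_z/4+\Delta n_b/2,\qquad\text{so}\qquad n_z\le\tfrac23(T-\Delta n_b).
\]
A policy that knows the model can cycle through the good group, moving on after each cost $1$. Its probability $u_t$ of zero cost satisfies $u_1=1/2$ and $u_{t+1}\ge1/2+u_t/4-2^{-m/2}$. Hence $\sum_tu_t\ge2T/3-2$, and the regret of any policy is at least $\frac23\Delta n_b-2$.

In the two models, the conditional probabilities of zero cost lie in $[1/8,3/4]$ and differ by at most $\Delta$. The observation laws thus have relative entropy at most $10T\Delta^2$ and total variation distance at most $1/2$. So $n_b\ge T/4$ in one of the models.
\end{IEEEproof}

\subsection{Dependence on the Number of Cost Levels}

\begin{theorem}\label{thm:K}
For each $K\ge4$ there is $c_K>0$ such that, for every large enough even $m$, some acyclic network with $m$ links satisfying (A3) has the following property. If $2\le T\le c_Km^{(K-3)/2}$, every policy has regret at least $T/30$ for some $\theta\in\Theta(m^{-3},m^{-3})$.
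\end{theorem}
\begin{IEEEproof}
We hide a route along which the parity of the total cost reveals the state of the last link. Let $k=K-1$ and $m=2n+2$. Asymptotic notation refers to $n\to\infty$ with $K$ fixed. The network has $n+1$ stages in series, each with two parallel links. Call the links of the first $n$ stages \emph{early}.

Let $U=\Bin(k,1/2)$ and let $U_{\rm ev}$ be $U$ conditioned to be even. The generating function of $U_{\rm ev}-U$ is $((1-z)/2)^k$. Put
\[
U_1=(1-n^{-2})U_{\rm ev}+n^{-2}U,\qquad U_2=(1-n^{-2})\,\mathrm{Bernoulli}(1/2)+n^{-2}U.
\]
Both links of the last stage have type $(1/2,U_2)$. In the null model, all early links have type $(n^{-2},U)$. For a route $\sigma$ through the first $n$ stages, model $\sigma$ gives the links of $\sigma$ type $(n^{-2},U_1)$ instead. All these models lie in $\Theta(m^{-3},m^{-3})$ for large $n$. Since $U$ and $U_1$ both have mean $k/2$, the early links cost $nk/2+o(1)$ per slot in expectation under every policy and model. Only the last stage matters.

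\emph{The benchmark.} In model $\sigma$, follow $\sigma$. In odd slots use the first link of the last stage. In the next slot keep that link if the total was even, and otherwise use the second link. With probability $1-o(1)$, the parity of the total equals the value of the last link. The last stage therefore costs $1/2+o(1)$ in odd slots and $3/8+o(1)$ in even slots. Its average is at most $1/2-1/24+o(1)$.

\emph{The null model.} Call a draw \emph{short} if it is held for exactly one slot. With probability $1-o(1)$, in every slot at most $n/8$ early links hold a draw that is not short. The holding times of the early links have the same law in all models, and we condition on them within this event. Reveal all early draws that are not short. Each observation is then a known number, plus the value of a last link, plus fresh binomial noise of variance $\Omega(n)$. The shifts of this noise by $0,\dots,k$ share a common part of mass $1-o(1)$. So the observations can be simulated from an experiment that reveals the last stage in each slot independently with probability $o(1)$, and otherwise reveals nothing about it. A value revealed $j$ slots ago changes a conditional mean by at most $k2^{-j}$. Hence every policy pays at least $1/2-o(1)$ per slot at the last stage.

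\emph{Comparison of the models.} Stop the policy just before it first uses a path that agrees with $\sigma$ in more than $3n/4$ stages. In the null model, the probability of stopping, averaged over $\sigma$, is at most $T\exp(-n/8)$. Fix a $\sigma$ attaining this bound. Before stopping, each path used contains at least $n/8$ short draws on early links outside $\sigma$.

Change the laws of the at most $nT$ draws on $\sigma$ from $U$ to $U_1$, one at a time. Consider one draw, with value $v$ and holding time $\ell$. Condition on the randomness of the policy, on the last stage, and on all other early draws except the short draws outside $\sigma$. The probability of a stopped observation sequence is
\[
\prod_tq_t(y_t-c_t-a_tv),\qquad q_t=\Bin(kj_t,1/2),\quad j_t\ge n/8.
\]
Here $c_t$, $j_t$ and $a_t\in\{0,1\}$ depend only on earlier observations, and $a_t=0$ outside the $\ell$ slots of the draw. The change of law alters this probability by at most $2^{-k}$ times the absolute value of its $k$th finite difference in $v$.

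By the product rule, this difference is a sum of at most $\ell^k$ products. In each, factor $t$ is shifted and differenced $k_t$ times, where $\sum_tk_t=k$. The first difference of $\Bin(j,1/2)$ has $\ell_1$ norm at most $2/\sqrt j$, and $q_t$ is a convolution of $k$ copies of $\Bin(j_t,1/2)$. So factor $t$ has $\ell_1$ norm at most $(2/\sqrt{j_t})^{k_t}$. Summing over the observations from the last to the first bounds the change in $\ell_1$ norm by $\ell^k(8/n)^{k/2}$.

Since $\E\ell^k=O(1)$, the total change is $O(Tn^{1-k/2})=O(c_K)$, with a constant independent of $c_K$. This bound applies jointly to the stopped observations, the chosen paths and the states of the last stage. In model $\sigma$, the policy therefore pays at least $1/2-o(1)-O(c_K)$ per slot at the last stage. A small enough $c_K$ gives the result.
\end{IEEEproof}

Consequently, a regret bound of the form $C_K(m/(\alpha\gamma))^aT^b$ with $b<1$ must have $a\ge(1-b)(K-3)/14$. The theorem does not decide whether the exponent of $m$ must grow with $K$ when $\alpha$ and $\gamma$ are fixed.

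\section{Generalization to Other Action Sets and Observations}\label{sec:gen}

The graph entered Section~\ref{sec:alg} only through Lemma~\ref{lem:sep}. We can therefore replace paths by other subsets of $m$ Markovian resources.

\begin{theorem}
Let $\Pc\subset\{0,1\}^m\setminus\{0\}$ be $\Lambda$-separating, and suppose that only the total cost of the chosen subset is observed. For $T\ge2$ and every $\theta\in\Theta(\alpha,\gamma)$, the policy $\pi^*$ run with this $\Lambda$ has regret at most $A'\Lambda^2m^{8K+9}\sqrt T\log^4T$, where $A'$ depends only on $\alpha,\gamma,K$.
\end{theorem}
\begin{IEEEproof}
This is the proof of Theorem~\ref{thm:main} without the final substitution. Since $\Lambda\ge1$, the term~\eqref{eq:expl} dominates.
\end{IEEEproof}

For example, the subsets of any fixed size between $1$ and $m-1$ are $4$-separating when $m\ge3$. Indeed, $\one_e=(\one_e-\one_f)\circ(\one_e-\one_g)$ for distinct $e,f,g$, and each factor is a difference of two actions. Perfect matchings of $n\ge3$ users to $n$ channels are also $4$-separating, because each edge is the intersection of two alternating four-cycles.

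The stability theorem extends to other forms of feedback, such as the bottleneck cost of a path or a one-bit acknowledgment.

\begin{theorem}
Assume (A1). Suppose that $Y_t$ is an arbitrary function of $X_t$ with at most $M$ values, and that this function is chosen from the past observations. Then the conclusion of Theorem~\ref{thm:filter} holds with $L\le m^3(M/\alpha)^{c/\alpha^2}$ for an absolute constant $c$.
\end{theorem}
\begin{IEEEproof}
Additivity was used only to bound $I(Y;\bar X')$ in Lemma~\ref{lem:drift}. That quantity is now at most $\log M$. Replace $J$ by $J+\log M$ throughout.
\end{IEEEproof}

\section{Conclusion}

We studied routing over independent Markovian links when only the total cost of the chosen path is seen. For acyclic networks under (A1)--(A3), with $\alpha,\gamma,K$ fixed, the optimal dynamic policy can be learned with regret polynomial in the network size and of order $\sqrt T$ up to logarithms. The key step was to show that the exponentially large posterior forgets in polynomial time under every routing policy. It remains open whether (A2) and (A3) can be removed, what the true dependence on $\alpha$ is, and for which networks the planning can be done efficiently.

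\end{document}
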